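\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\nnz}{nnz}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Ot}{\widetilde O}

\title{A FEAST SVDsolver based on block integer lifting for computing up to $\sqrt n$ singular triplets in an interval with $\Ot(n)$ exact matrix-vector products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of polynomial filtering for the singular triplets of an $m\times n$ matrix $A$ in an interval depends on the gaps in the spectrum. We remove this dependence when products with $A$ and $A^T$ can be formed exactly. Let $m\ge n$ and $\|A\|\le1$, and let the entries of $A$ and the positive ends of the interval be multiples of $2^{-L}\le1/m$. Let $n_{sv}$ count the singular values within $2^{-L}$ of the interval. For every block size $p\le\sqrt n$, our randomized FEAST SVDsolver computes the desired triplets to accuracy $2^{-L}$ in $\Ot((1+n_{sv}/p)\,n/p)$ rounds of $p$ products, with $\Ot(mp)$ bits of working storage. Here $\Ot$ hides powers of $L$, and the vectors that are multiplied have $\Ot(1)$-bit entries. Nothing is assumed about the distribution of the singular values. If $n_{sv}\le n^{1/2-\eta}$ for a fixed $\eta>0$, all the triplets together cost $\Ot(n(\nnz(A)+m))$ bit operations, which is the best known bound for one general sparse linear system. We also prove that, for $n_{sv}=O(p)$, the numbers of products and rounds are worst-case optimal up to powers of $L$ among algorithms that access $A$ only through such products. The solver treats the $p$ right-hand sides of each shifted system together, by a short $2$-adic expansion and a lattice reduction.
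\end{abstract}

\section{Introduction}

Many applications need only the part of a singular value decomposition (SVD) that belongs to a window of the spectrum. We study the following problem: given $A\in\mathbb R^{m\times n}$ with $m\ge n$ and an interval $[a,b]$, find all $n_{sv}$ triplets $(\sigma,u,v)$ with
\[
Av=\sigma u,\qquad A^Tu=\sigma v,\qquad \|u\|=\|v\|=1,\qquad \sigma\in[a,b].
\]

The FEAST method \cite{polizzi} applies an approximate spectral projector to a block of $p$ vectors and then performs a Rayleigh--Ritz projection. It stores only a few such blocks. A rational projector requires shifted linear systems, whose iterative solution \cite{gavin} can be very slow for an interior interval. Jia and Zhang \cite{jz} use a Chebyshev--Jackson polynomial in $A^TA$ instead and prove that the resulting solver converges; see \cite{jz2,xu} for later work. They measure its cost in sequential matrix-vector products (MVs), that is, in rounds of $p$ simultaneous products.

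The degree of a polynomial filter depends on the spectrum. The sufficient degree in \cite{jz} is of order $\Delta^{-4/3}$, where $\Delta$ is an angular gap at the ends of the interval. By Bernstein's inequality, every filter bounded on the spectral interval needs degree of order $1/\Delta$ to resolve such a gap. If the singular values are spread evenly in angle, a window containing $p$ of them has width about $p/n$, so $n/p$ is the natural scale for the number of rounds. For a clustered spectrum the degree has no bound in terms of $n$ and $p$. One experiment in \cite{jz} uses degree $64914$ with $n=10429$ and $p=8$.

Can \emph{every} spectrum be handled in about $n/p$ rounds, with the storage of FEAST and with short numbers? Block Lanczos with a generic starting block typically terminates after $n/p$ steps in exact arithmetic. In finite precision this property is maintained either by storing the whole basis or by letting the word length grow with the number of steps. The second route underlies the linear solvers of Peng and Vempala \cite{pv} and Nie \cite{nie}. Kelner \cite{kelner} recently showed that one polynomially conditioned system with $\nu$ nonzeros can be solved in $\Ot(n\nu)$ bit operations. Applied to each column of a FEAST block, his theorem gives the cost $\Ot(n_{sv}n\nu)$. Dense diagonalization takes $n^{\omega+o(1)}$ operations and quadratic storage \cite{bgks}. Here $\omega$ is the exponent of matrix multiplication, for which a recent preprint gives $\omega\le9/4$ \cite{openai}. In nearly linear storage, Liu, Nguyen and Yang \cite{lny} compute an SVD in $\Ot(n^3\nu)$ bit operations.

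We answer the question affirmatively for $n_{sv}=O(p)$ and $p\le\sqrt n$, provided that $A$ has fixed-point entries and that products with short integer vectors are exact. Our block lifting FEAST (BL-FEAST) SVDsolver then needs $\Ot(n/p)$ rounds and $\Ot(mp)$ bits of storage, whatever the gaps and multiplicities are (Theorem~\ref{thm:main}). Up to logarithmic factors, no algorithm restricted to such products can use fewer rounds in the worst case (Theorem~\ref{thm:lower}). For a square matrix with $O(n)$ nonzeros, logarithmic word length and inverse polynomial accuracy, $n^{1/2-\eta}$ triplets cost $\Ot(n^2)$ bit operations. The two approaches above cost $n^{5/2-\eta}$ and $n^{9/4+o(1)}$, respectively. We do not use fast matrix multiplication.

The main step is to solve a linear system with $p\le\sqrt n$ sparse right-hand sides using $\Ot(n)$ products in total (Theorem~\ref{thm:block}). We replace the coefficient matrix by a nearby multiple $B$ that is congruent to the identity, and apply Dixon's lifting \cite{dixon}. For a single right-hand side the resulting time bound is Kelner's, and we claim no novelty for that scheme. The new point is that a block $W$ of about $p$ randomized right-hand sides has a \emph{matrix} denominator: a nonsingular integer matrix $D$, with entries of only $\Ot(n/p)$ bits, such that $B^{-1}WD$ is integral. We show that $\Ot(n/p)$ lifting steps suffice to find it.

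This is an integer counterpart of Coppersmith's block Wiedemann method \cite{coppersmith} and of the efficient block projections of Eberly et al.\ \cite{eberly}. Lattices were used for vector rational reconstruction in \cite{bright}. Our projections are modeled on expand-accumulate codes \cite{boyle}. Our lattice reduction follows the recursive design of \cite{ns,kef,rh}; we prove the particular guarantee and cost that we need. The lower bound transfers a theorem of Braverman et al.\ \cite{bhsw} to integer matrices, by an adaptive form of the lattice argument of Gribelyuk et al.\ \cite{gribelyuk}.

These are complexity results. The hidden logarithmic factors are large, the lifting does not tolerate rounding errors in the products, and we make no claim about practical speed.

Section~\ref{sec:pre} fixes the model and gives the outer algorithm. Section~\ref{sec:lift} establishes the short matrix denominator, and Section~\ref{sec:lattice} gives the lattice reduction that finds it. Section~\ref{sec:solver} assembles and analyzes the solver. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:end} concludes.

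We write $\|\cdot\|$ for the 2-norm, $e_i$ for the $i$th coordinate vector and $\nnz(A)$ for the number of nonzeros. We put $\T=\mathbb R/\Z$, and for $\xi\in\T^n$ we let $|\xi|_\T$ be the largest distance of a coordinate of $\xi$ from $\Z$. A constant $\eta\in(0,1/2)$ is fixed throughout. The symbol $\Ot$ hides powers of the word length ($L$ or $\ell$ below), and hidden constants and powers may depend on $\eta$. Integer arithmetic is performed in quasi-linear time.

\section{Preliminaries and a basic algorithm}\label{sec:pre}

Let $L\ge4$, $\epsilon=2^{-L}$ and $n\le m\le2^L$. We assume that $\|A\|\le1$, that $0<a<b\le1$, and that $a$, $b$ and the entries of $A$ are integer multiples of $\epsilon$. From now on $n_{sv}$ denotes the number of singular values in $[a-\epsilon,b+\epsilon]$. It is not known to the algorithm.

An \emph{MV} is an exact product of $A$ or $A^T$ with an integer vector whose entries have $\Ot(1)$ bits. A \emph{round} consists of at most $p$ MVs whose inputs are all known beforehand. Working storage excludes $A$ and the output, which is written once and never read.

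We call $(\hat\Sigma,\hat U,\hat V)$ an \emph{$\epsilon$-accurate partial SVD} on $[a,b]$ if the following hold.
\begin{enumerate}
\item[(i)] The diagonal entries of $\hat\Sigma$ agree within $\epsilon$ with a list of consecutive singular values of $A$. This list contains all those in $[a,b]$ and none outside $[a-\epsilon,b+\epsilon]$.
\item[(ii)] The matrices $A\hat V-\hat U\hat\Sigma$, $A^T\hat U-\hat V\hat\Sigma$, $\hat U^T\hat U-I$ and $\hat V^T\hat V-I$ have norm at most $\epsilon$.
\item[(iii)] $\|(I-\hat V\hat V^T)V_{[a,b]}\|\le\epsilon$, where the columns of $V_{[a,b]}$ are the right singular vectors with $\sigma\in[a,b]$.
\end{enumerate}

We use the following known results.

\begin{lemma}\label{lem:known}
\begin{enumerate}
\item[(a)] {\rm(Wegner and Minami estimates; see \cite{cgk}.)} Add independent random variables with density at most $\varrho$ to the diagonal of a real symmetric matrix of order $n$. An interval $I$ then contains an eigenvalue with probability at most $\pi\varrho n|I|$, and at least two with probability at most $\frac12(\pi\varrho n|I|)^2$.
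\item[(b)] {\rm(Cohen \cite{cohen}.)} There is a random matrix $\Omega$ with $n$ rows, $O(k\log(k/\zeta))$ columns and $O(\log(k/\zeta))$ randomly placed entries $\pm1$ in each row, with the following property. For each fixed $V$ with at most $k$ orthonormal columns, $\sigma_{\min}(\Omega^TV)\ge\frac12$ with probability at least $1-\zeta$.
\item[(c)] {\rm(Banaszczyk \cite{banaszczyk}.)} If all nonzero vectors in the dual of a lattice of rank $h$ have norm at least $\mu$, then the lattice contains $h$ linearly independent vectors of norm at most $h/\mu$.
\item[(d)] {\rm(Sch\"onhage \cite{schoenhage}.)} A basis of a planar integer lattice can be Lagrange reduced in quasi-linear time.
\end{enumerate}
\end{lemma}

Algorithm~\ref{alg:outer} is the outer method. It works with
\begin{equation}\label{eq:S}
S=A^TA+\diag(\rho_1,\dots,\rho_n),\qquad I_0=[a^2-\epsilon^2/2,\ b^2+\epsilon^2/2],
\end{equation}
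where the $\rho_i$ are independent and uniform among the multiples of $\epsilon^{27}$ in $[0,\epsilon^5)$. We write $P_I$ for the spectral projector of $S$ on an interval $I$. We put $\zeta=\epsilon^{C}$, where $C$ is a sufficiently large absolute constant.

\begin{algorithm}[ht]
\caption{The basic FEAST SVDsolver with bisection}\label{alg:outer}
\begin{algorithmic}[1]
\REQUIRE $A$, $[a,b]$, $L$ and a block size $p\le\sqrt n$.
\STATE Draw $S$, and put $I_0$ on a stack.
\WHILE{the stack is not empty}
\STATE Remove the top interval $I$. Draw $\Omega$ from Lemma~\ref{lem:known}(b) with $k=p+1$.
\STATE Compute $Y$ with $\|Y-P_I\Omega\|\le\zeta$.
\STATE Compute the eigenpairs of $Y^TY$ with eigenvalues at least $1/16$. If there are more than $p$, put the two halves of $I$ on the stack and skip Steps 6 and 7.
\STATE Use these eigenpairs to form an orthonormal basis $Q$ of the dominant column space of $Y$. Compute the Ritz pairs $(\hat\sigma^2,\hat v)$ of $S$ with respect to $Q$.
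\STATE Output the triplets $(\hat\sigma,A\hat v/\hat\sigma,\hat v)$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The difficulty lies in Step 4, for which the next two sections prepare.

\section{Block lifting and short matrix denominators}\label{sec:lift}

\subsection{The lifting recurrence}

Let $M\in\Z^{n\times n}$ and $\Omega\in\Z^{n\times p}$, and let the integer $\ell\ge2$ satisfy
\begin{equation}\label{eq:ell}
n,\ \|M\|,\ \|M^{-1}\|,\ \|\Omega\|\le2^\ell .
\end{equation}
Put $R=2^{5\ell}$, $w=7\ell$ and $B=I+RM$. Then $\det B$ is odd, and all absolute row and column sums of $B$ are at most $2^w$. Since $\sigma_{\min}(B)\ge R2^{-\ell}-1$ and $RB^{-1}-M^{-1}=-B^{-1}M^{-1}$,
\begin{equation}\label{eq:near}
\|B^{-1}\|\le1,\qquad \|RB^{-1}\Omega-M^{-1}\Omega\|\le2^{1-2\ell}.
\end{equation}

To \emph{lift} a sequence of integer blocks $C_0,C_1,\dots$, we set $E_0=0$ and
\begin{equation}\label{eq:lift}
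Z_j=(E_j+C_j)\bmod R,\qquad E_{j+1}=(E_j+C_j-Z_j)/R-MZ_j,
\end{equation}
with residues taken in $[-R/2,R/2)$. Each step needs one block product with $M$.

\begin{lemma}\label{lem:lift}
If the entries of the $C_j$ have $O(\ell)$ bits, then so do those of the $E_j$, and
\begin{equation}\label{eq:inv}
\sum_{j<t}C_jR^j=B\sum_{j<t}Z_jR^j+R^tE_t .
\end{equation}
If finitely many $C_j$ are nonzero and $Z=B^{-1}\sum_jC_jR^j$ is integral with entries smaller than $R^t/4$ in modulus, then $Z=\sum_{j<t}Z_jR^j$.
\end{lemma}

\begin{proof}
In \eqref{eq:lift}, $E_{j+1}$ is $E_j/R$ plus a term of size $2^{O(\ell)}$, which gives the first claim. Multiplying $E_j+C_j=BZ_j+RE_{j+1}$ by $R^j$ and summing gives \eqref{eq:inv}. As $B$ is invertible modulo $R^t$, the matrix $Z-\sum_{j<t}Z_jR^j$ is divisible by $R^t$. Its entries are smaller than $(\frac14+\frac23)R^t$ in modulus, so it vanishes.
\end{proof}

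\subsection{Random blocks with fast products}

Consider the finite subgroups
\[
\mathcal G=B^{-1}\Z^n/\Z^n,\qquad \mathcal G'=B^{-T}\Z^n/\Z^n
\]
of $\T^n$. Both have order $|\det B|\le2^{wn}$. If $Bx$ or $B^Tx$ is integral and $\|x\|_\infty<2^{-w}$, then $x=0$. Hence
\begin{equation}\label{eq:sep}
|\xi|_\T\ge2^{-w}\quad\text{for every nonzero }\xi\in\mathcal G\cup\mathcal G'.
\end{equation}

We need integer vectors whose inner products with every such $\xi$ are almost equidistributed. Dense random vectors would be too expensive to multiply, so we use points on a random path. Let $N=2^{10}nw^2$, $c_0=0$ and
\[
c_j=c_{j-1}+\theta_j2^{\phi_j}e_{i_j},\qquad 1\le j\le N,
\]
where $\theta_j\in\{0,1\}$, $\phi_j\in\{0,\dots,w-1\}$ and $i_j\in\{1,\dots,n\}$ are independent and uniform. Given the path and an integer $r\ge3$, a \emph{sample} $g$ is a sum of $128r$ independent terms. Each term is $0$ with probability $\frac12$, and otherwise it is $\pm c_j$ with a uniform sign and a uniform $j\in\{1,\dots,N\}$. Put $\delta=2^{-r}$.

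\begin{lemma}\label{lem:mix}
With probability at least $1-2^{1-w}$, the path has the following property. For every $\xi\in\mathcal G\cup\mathcal G'$ of order $o\ge2$, a sample $g$ satisfies
\begin{align}
\Pr\{g^T\xi=0\text{ in }\T\}&\le1/o+\delta,\label{eq:atom}\\
\Pr\{|g^T\xi+y|_\T\le\delta/2\}&\le5\delta\qquad\text{for all }y\in\T,\text{ if }o\ge1/\delta.\label{eq:ball}
\end{align}
\end{lemma}

\begin{proof}
Fix one of the two groups. Call coordinate $i$ of $\xi$ \emph{active} if $|\xi_i|_\T\ge2^{-w-1}$, and cut $\T$ into $2^w$ equal half-open arcs. Suppose that two elements have the same active coordinates and lie in the same arc at each of them. Then they differ by less than $2^{-w}$ in every coordinate, so they are equal by \eqref{eq:sep}. Thus at most $(n2^w)^k\le2^{2wk}$ elements have exactly $k$ active coordinates, and $k\ge1$ for $\xi\ne0$.

Fix $\xi$ with $k\ge1$ active coordinates. Repeated doubling shows that each of them satisfies $|2^\phi\xi_i|_\T\ge\frac14$ for some $0\le\phi<w$. Call step $j$ \emph{large} if $|2^{\phi_j}\xi_{i_j}|_\T\ge\frac14$, which has probability at least $k/(nw)$. Call $j$ \emph{good} if $|c_j^T\xi|_\T\ge\frac18$.

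Let $t=\lceil nw/k\rceil$. The $t$ steps ending at $j\ge t$ contain a large step with probability at least $\frac12$. The two values of the coin $\theta$ at the first such step lead to values of $c_j^T\xi$ at distance at least $\frac14$, so one of them makes $j$ good. Conditionally on the first $j-t$ steps, $j$ is therefore good with probability at least $\frac14$.

Each residue class modulo $t$ contains at least $N/(2t)$ indices in $[t,N]$. By the Azuma--Hoeffding inequality, at least one eighth of them are good, except with probability $e^{-N/(64t)}\le e^{-8wk}$. Since $t\le2^{2w}$, a union bound over classes and elements leaves a failure probability of at most
\[
\sum_{k\ge1}2^{2wk}2^{2w}e^{-8wk}\le2^{-w}.
\]

Outside this event, every nonzero $\xi$ has at least $N/16$ good indices. Consequently
\[
0\le\mathbb E\,e^{2\pi\mathrm i g^T\xi}
=\Bigl(\frac1N\sum_{j=1}^N\cos^2(\pi c_j^T\xi)\Bigr)^{128r}
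\le\Bigl(1-\frac{\sin^2(\pi/8)}{16}\Bigr)^{128r}\le\delta .
\]
Averaging over the $o$ multiples of $\xi$ gives \eqref{eq:atom}. For \eqref{eq:ball}, the function $f(x)=\delta^2\bigl|\sum_{0\le j<1/\delta}e^{2\pi\mathrm ijx}\bigr|^2$ is at least $4/\pi^2$ when $|x|_\T\le\delta/2$. We have $j\xi\ne0$ for $0<|j|<1/\delta$, so $\mathbb Ef(g^T\xi+y)\le2\delta$. Markov's inequality finishes the proof.
\end{proof}

Now choose
\[
s=\max(p,w),\qquad r=\lceil2wn/s\rceil+3,
\]
and let $h$ be the power of two with $6s\le h<12s$. Let $G\in\Z^{n\times s}$ and $H\in\Z^{n\times h}$ have independent samples as columns. Their norms are at most $\chi=128hrN2^w$.

Each of $G$ and $H$ is a product of three matrices. The first has at most $N$ nonzeros, the second is the triangular matrix of ones of order $N$, and the third has at most $128rh$ nonzeros. Thus $G$ and $H$ occupy $\Ot(n)$ bits, and they and their transposes can be applied to a vector in $\Ot(n)$ arithmetic operations.

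Let $\alpha$ be the least power of two with $\alpha\ge R^2(n+1+\chi)$. Padding with zero columns, define
\begin{equation}\label{eq:W}
W=[\alpha\Omega,\,0]+[G,\,0]\in\Z^{n\times h},\qquad \Phi=H^TB^{-1}W .
\end{equation}
The number $\kappa=1+\chi(\alpha2^\ell+\chi)=2^{O(\ell)}$ bounds both $\|W\|$ and $1+\|\Phi\|$.

\subsection{The lattice of denominators}

Define
\[
\Lambda=\{d\in\Z^h:\ B^{-1}Wd\in\Z^n\}.
\]
Lifting $W,0,0,\dots$ for $t$ steps gives integer matrices $Z$ and $E$ with $W=BZ+qE$, where $q=R^t$. Let $F=H^TZ\bmod q$, with entries in $[-q/2,q/2)$, and put
\[
\mathcal L=\{(\nu,d)\in\Z^h\times\Z^h:\ \nu\equiv Fd\pmod q\}.
\]
If $d\in\Lambda$, then $B^{-1}Wd\equiv Zd\pmod q$, so $(\Phi d,d)\in\mathcal L$. The next theorem says that $\Lambda$ has a full set of short vectors, and that all short vectors of $\mathcal L$ come from $\Lambda$.

\begin{theorem}\label{thm:denom}
With probability at least $1-2^{-\ell}$, the following hold for every $t\ge1$.
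\begin{enumerate}
\item[(a)] $\Lambda$ contains $h$ linearly independent vectors of norm at most $2h/\delta$.
\item[(b)] If $(\nu,d)\in\mathcal L$ and $\|\nu-\Phi d\|\le q\delta/2$, then $d\in\Lambda$ and $\nu=\Phi d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a path as in Lemma~\ref{lem:mix}. The choice of $r$ gives $2^{wn}(5\delta)^s\le2^{-w}$.

(a) The dual lattice is $\Lambda^*=\Z^h+W^TB^{-T}\Z^n$. Suppose that $y\in\Lambda^*$ is nonzero and $\|y\|\le\delta/2$. Then $y\equiv W^T\xi$ modulo $\Z^h$ for some $\xi\in\mathcal G'$, say of order $o$. Since $oy$ is a nonzero integer vector, $o>1/\delta$. The first $s$ columns of $W$ are translates of independent samples. By \eqref{eq:ball}, such a $\xi$ exists with probability at most $2^{wn}(5\delta)^s\le2^{-w}$. If there is none, Lemma~\ref{lem:known}(c) gives (a).

(b) Condition on $G$, and let $\mathcal G_W\subset\mathcal G$ be generated by the columns of $B^{-1}W$. We claim that, except with probability $2^{1-w}$,
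\begin{equation}\label{eq:hash}
|H^T\xi|_\T>\delta/2\quad\text{for every nonzero }\xi\in\mathcal G_W .
\end{equation}
Elements of order at least $1/\delta$ contribute at most $2^{-w}$ to the failure probability, as in (a). An element of order $2\le o<1/\delta$ violates \eqref{eq:hash} only if $H^T\xi=0$. Since $\delta\le\min(\frac18,\frac1o)$, we have $1/o+\delta\le o^{-1/2}$, so this has probability at most $o^{-h/2}$ by \eqref{eq:atom}. The group $\mathcal G_W$ has $s$ generators, hence at most $o^s$ elements of order $o$. The claim follows from
\[
\sum_{o\ge2}o^{s-h/2}\le\sum_{o\ge2}o^{-2s}\le2^{-w}.
\]

Let $(\nu,d)$ be as in (b), and write $\nu=H^TZd+qy$ with $y\in\Z^h$. From $W=BZ+qE$ we get
\begin{equation}\label{eq:defect}
\nu-\Phi d=q\,(y-H^TB^{-1}Ed).
\end{equation}
Let $\xi\in\mathcal G$ be the class of $B^{-1}Ed$. Then $q\xi$ is the class of $B^{-1}Wd$, which lies in $\mathcal G_W$. As $|\mathcal G|$ is odd and $q$ is a power of two, $\xi$ is an integer multiple of $q\xi$, so $\xi\in\mathcal G_W$. By \eqref{eq:defect}, $|H^T\xi|_\T\le\delta/2$, and \eqref{eq:hash} forces $\xi=0$. Hence $q\xi=0$, which means that $d\in\Lambda$. The bracket in \eqref{eq:defect} is now an integer vector of norm less than one, so $\nu=\Phi d$.

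The total failure probability is at most $5\cdot2^{-w}\le2^{-\ell}$.
\end{proof}

\section{Lattice reduction across one cut}\label{sec:lattice}

The \emph{profile} $f_1,f_2,\dots$ of a basis is the list of natural logarithms of its Gram--Schmidt norms. An upper triangular basis $T$ with positive diagonal is \emph{size reduced} if $|t_{ij}|\le t_{ii}/2$ for $i<j$. We need only to control how far the profile drops from the first half of the basis to the second.

\begin{theorem}\label{thm:red}
For each power of two $h$ there is an explicit number $\gamma$ with $2h\le\gamma\le h(2+\log h)^{O(1)}$ and the following property. Let $T$ be a size reduced upper triangular integer matrix of order $2h$ whose diagonal entries lie in $[1,2^\beta]$, where $\beta\ge2h$. Then one can compute a unimodular $U$ with $\|U\|,\|U^{-1}\|\le2^{O(\beta)}$ such that the profile of $TU$ satisfies
\begin{equation}\label{eq:cut}
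\max_{i\le h}f_i-\min_{i>h}f_i\le\gamma .
\end{equation}
This takes $h^{3+\eta}\beta(1+\log\beta)^{O(1)}$ bit operations and $h^2\beta(1+\log\beta)^{O(1)}$ bits of storage.
\end{theorem}

\begin{proof}
We first work in exact arithmetic, and write $\gamma_h$ for $\gamma$.

\emph{Elementary moves.} Lagrange reduction of the diagonal block in positions $i,i+1$ replaces $t_{ii}$ by the length of a shortest vector of that block. This length lies between $\min(t_{ii},t_{i+1,i+1})$ and $t_{ii}$. The move therefore transfers an amount between $0$ and $\max(0,f_i-f_{i+1})$ from $f_i$ to $f_{i+1}$. Afterwards $f_i-f_{i+1}\le\ln(2/\sqrt3)$, which settles $h=1$ with $\gamma_1=2$. By convexity, for all $k$ and $\tau>0$,
\begin{equation}\label{eq:mono}
\sum_{i\le k}e^{f_i/\tau}\quad\text{and}\quad\sum_{i>k}e^{-f_i/\tau}\quad\text{do not increase under such moves.}
\end{equation}
The range of the profile does not expand either. Our algorithm changes the profile only through these moves.

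\emph{The recursion.} Fix a power of two $J_0\ge2$ between $h^{\eta/3}$ and $2h^{\eta/3}$, using the top-level value of $h$. In a call of order $2h\ge4$, put $h'=\max(1,h/J_0)$ and split the indices into $J=2h/h'\ge4$ consecutive segments of length $h'$. To \emph{treat} $j$, we call the algorithm on the diagonal block formed by segments $j$ and $j+1$. We then apply the returned transformation and restore size reduced triangular form. The recursion has depth at most $\lceil3/\eta\rceil$.

A call runs in phases with a parameter $\tau$. The last phase has $\tau=2J\gamma_{h'}$, each earlier value is twice the next, and the first is at least $\beta$. There are $O(\log\beta)$ phases. Let $x_j$ and $y_j$ be the averages of $e^{f_i/\tau}$ and $e^{-f_i/\tau}$ over segment $j$, so that $x_jy_j\ge1$. A phase repeats the following step.

Choose $i<k$ maximizing $x_iy_k$, and end the phase if $x_iy_k\le e^2$. Otherwise treat the first $j\in[i,k-2]$ with $x_{j+1}<e^{-1/J}x_j$. If there is no such index, treat $j=k-1$.

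\emph{Progress.} Put $X_j=\sum_{l\le j}x_l$, $Y_j=\sum_{l>j}y_l$ and
\[
\Psi=\sum_{j=1}^{J-1}\max\{0,\ln(X_jY_j)\}.
\]
No $X_j$ or $Y_j$ increases during a phase, by \eqref{eq:mono}. For the treated index we have $X_jY_j\ge x_iy_k>e^2$. Also $x_j\ge x_i/e$ and $x_i=\max_{l<k}x_l$, so $x_j\ge X_j/(eJ)$. Denote values after the treatment by primes. The guarantee \eqref{eq:cut} for the recursive call gives
\[
x_j'y_{j+1}'\le e^{1/(2J)},\qquad\text{and hence}\qquad x_{j+1}'\ge e^{-1/(2J)}x_j'.
\]

If $j\le k-2$, we combine this with $x_j'+x_{j+1}'\le x_j+x_{j+1}$ to obtain
\[
\frac{x_j'}{x_j}\le\frac{1+e^{-1/J}}{1+e^{-1/(2J)}}\le1-\frac1{8J}.
\]
If $j=k-1$, then $x_jy_{j+1}>e$, so one of $x_j$ and $y_{j+1}$ loses at least a third of its value. In this case the maximality of $x_iy_k$ also gives $y_{j+1}\ge Y_j/J$. In both cases $\Psi$ decreases by at least $1/(22J^2)$.

At the end of a phase, a profile entry exceeds an entry in a later segment by at most $\tau(2+2\ln h')$. Thus every phase starts with $\Psi=O(J\log 2h)$, including the first, where $\tau\ge\beta$. A phase therefore makes $O(J^3\log2h)$ recursive calls. After the last phase \eqref{eq:cut} holds, with room to spare, for
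\[
\gamma_h=2J\gamma_{h'}(3+2\ln h').
\]
As the depth is bounded, $\gamma_h$ has the stated size.

At the level of order $2h''$ there are at most $(h/h'')^3(1+\log\beta)^{O(1)}$ calls. Each costs its parent $O((J_0h'')^3)$ arithmetic operations. The total is $h^{3+\eta}(1+\log\beta)^{O(1)}$.

\emph{Precision.} A size reduced triangular matrix of order at most $2h$ with diagonal in $[\frac12,2^{\beta+1}]$ has norm and inverse norm $2^{O(\beta)}$. So does every transformation between two such bases of a lattice. In size reduction, we process columns from left to right. The multipliers for one column solve a triangular system formed by the columns already reduced, so they have $O(\beta)$ bits.

We store each triangular matrix in fixed point with $O(\beta)$ bits. Unimodular updates and size reductions are exact, and the planar reductions use Lemma~\ref{lem:known}(d). Triangular form is restored by Householder QR followed by rounding. All condition numbers are $2^{O(\beta)}$. By backward stability, this step therefore multiplies the basis on the left by an orthogonal matrix and by a matrix $I+\Delta$ with $\|\Delta\|\le2^{-c\beta}$, where $c$ is any prescribed constant. Such a multiplication changes the profile of \emph{every} basis of the lattice by $O(2^{-c\beta})$.

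By induction on the depth, for any fixed $c'$ and large enough $c$, a treatment consists of elementary moves and profile perturbations of total size at most $\beta^{-c'}$. We evaluate $x_j$ and $y_j$ to the same relative accuracy. For large $c'$, each treatment still decreases $\Psi$ by at least $1/(30J^2)$, the diagonal stays in $[\frac12,2^{\beta+1}]$, and the room left in $\gamma_h$ absorbs the error. Each level stores a bounded number of matrices with $O(\beta)$-bit entries.
\end{proof}

\section{The BL-FEAST SVDsolver}\label{sec:solver}

\subsection{Solving for a block of right-hand sides}

Let $q=R^t$ be the least power of $R$ with
\begin{equation}\label{eq:q}
q\ge8h^2\kappa^2e^{\gamma}/\delta^2,
\end{equation}
where $\gamma$ comes from Theorem~\ref{thm:red}. For $p\le\sqrt n$,
\begin{equation}\label{eq:t}
\beta:=\log_2q=O(\ell+\gamma+r)=\Ot(p+n/p)=\Ot(n/p).
\end{equation}
Let $I_{h,p}$ consist of the first $p$ columns of the identity matrix of order $h$. Algorithm~\ref{alg:block} lifts twice. The first pass finds a matrix denominator, and the second produces the solution.

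\begin{algorithm}[ht]
\caption{Block lifting for $X\approx M^{-1}\Omega$}\label{alg:block}
\begin{algorithmic}[1]
\STATE Draw the path, $G$ and $H$, and define $W$ by \eqref{eq:W}.
\STATE Lift $W,0,0,\dots$ for $t$ steps. Keep only $F=\sum_{j<t}H^TZ_jR^j\bmod q$.
\STATE Apply Theorem~\ref{thm:red} to $T=\begin{pmatrix}qI&F\\0&I\end{pmatrix}$. Let $D$ be the lower left $h\times h$ block of $TU$.
\STATE Take the least $t'$ with $R^{t'}\ge\kappa h\|D\|_F$. Compute an integer matrix $K$ whose entries are within one of those of $R^{t'}D^{-1}I_{h,p}$. Expand $DK=\sum_jK_jR^j$ with digits in $[-R/2,R/2)$.
\STATE Take the least $t''$ with $R^{t''-t'}>8\kappa$. Lift $WK_0,WK_1,\dots$ for $t''$ steps, and return $X=R\alpha^{-1}\sum_{t'\le j<t''}Z_jR^{j-t'}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:block}
Assume \eqref{eq:ell}, $p\le\sqrt n$ and $\nnz(\Omega)=\Ot(n)$. With probability at least $1-2^{-\ell}$, Algorithm~\ref{alg:block} returns $X$ with $\|X-M^{-1}\Omega\|\le2^{-\ell}$. It uses $\Ot(n/p)$ rounds of $p$ exact products of $M$ with vectors of $O(\ell)$-bit integers, $\Ot(n^2+np^{2+\eta})$ other bit operations, and $\Ot(np)$ bits of storage.
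\end{theorem}

\begin{proof}
Assume the conclusions of Theorem~\ref{thm:denom}. The columns $b_1,\dots,b_{2h}$ of $TU$ form a basis of $\mathcal L$. Let $\mathcal V$ be the span of the first $h$ of them, and let $\mathcal W=\{(\Phi d,d):d\in\mathbb R^h\}$. We claim that $\mathcal V=\mathcal W$.

By Theorem~\ref{thm:denom}(a), $\mathcal W$ is spanned by vectors of $\mathcal L$ of norm at most $\mu=2h\kappa/\delta$. Suppose that one of them lies outside $\mathcal V$. Its last nonzero coefficient in the basis has an index $i>h$, so $e^{f_i}\le\mu$. By \eqref{eq:cut}, the first $h$ Gram--Schmidt norms are then at most $e^\gamma\mu$. After size reduction, $\mathcal V$ is spanned by lattice vectors $(\nu,d)$ of norm at most $\sqrt h\,e^\gamma\mu$. By \eqref{eq:q} they satisfy
\[
\|\nu-\Phi d\|\le\kappa\sqrt h\,e^\gamma\mu\le q\delta/2 .
\]
Theorem~\ref{thm:denom}(b) now gives $\mathcal V\subset\mathcal W$. The dimensions agree, so $\mathcal V=\mathcal W$, contrary to our supposition. This proves the claim.

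Thus $[b_1,\dots,b_h]=\binom{\Phi D}{D}$, and the columns of $D$ lie in $\Lambda$ by Theorem~\ref{thm:denom}(b). The bounds on $U$ and $T$ give $\|D\|\le2^{O(\beta)}$ and $\sigma_{\min}(D)\ge\sigma_{\min}(TU)/\kappa\ge2^{-O(\beta)}$. Hence $t',t''=O(t)$, and Step 4 can be carried out by QR factorization with $O(\beta)$ bits.

The matrix $Z=B^{-1}WDK$ is integral. Since $\|DK-R^{t'}I_{h,p}\|\le h\|D\|\le R^{t'}/\kappa$,
\[
\|R^{-t'}Z-B^{-1}WI_{h,p}\|\le1 .
\]
In particular $\|Z\|\le2\kappa R^{t'}<R^{t''}/4$, so Step 5 computes the digits of $Z$ by Lemma~\ref{lem:lift}. Discarding the digits below $t'$ changes each entry of $R^{-t'}Z$ by less than one. By \eqref{eq:W},
\[
\|X-RB^{-1}\Omega\|\le R\alpha^{-1}(n+1+\chi)\le1/R .
\]
Together with \eqref{eq:near}, this proves the error bound.

The costs are listed in Table~\ref{tab:cost}. By \eqref{eq:t}, there are $\Ot(n/p)$ lifting steps. Each applies $M$, and one of $H^T$ and $W$, to $\Ot(p)$ vectors. Apart from the products with $M$, this costs $\Ot(np)$ bit operations per step. Step 2 keeps only the small matrices $H^TZ_j$, and Step 5 keeps only $t''-t'=O(1)$ digits. Steps 3 and 4 work with matrices of order $\Ot(p)$ whose entries have $\Ot(n/p)$ bits.
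\end{proof}

\begin{table}[ht]
\centering
\caption{Cost of Algorithm~\ref{alg:block}, up to powers of $\ell$.}\label{tab:cost}
\begin{tabular}{|c|c|c|c|}
\hline
Steps & Rounds & Other bit operations & Storage\\
\hline
1 & & $n$ & $n$\\
2, 5 & $n/p$ & $n^2$ & $np$\\
3 & & $np^{2+\eta}$ & $np$\\
4 & & $np^2$ & $np$\\
\hline
\end{tabular}
\end{table}

\subsection{The approximate spectral projector}

Call the ends of the intervals obtained from $I_0$ by at most $17L$ bisections the \emph{cut points}.

\begin{lemma}\label{lem:gaps}
With probability at least $1-\epsilon/2$, the eigenvalues of $S$ are at least $\epsilon^{16}$ apart, and they are at distance at least $\epsilon^{27}$ from all cut points.
\end{lemma}

\begin{proof}
First let the $\rho_i$ be uniform on $[0,\epsilon^5)$, so that $\varrho n\le\epsilon^{-6}$ in Lemma~\ref{lem:known}(a). A gap smaller than $g=2\epsilon^{16}$ puts two eigenvalues in one of at most $2/g$ intervals $[ig,(i+2)g]$. This has probability at most $8\pi^2\epsilon^4$. There are at most $2\epsilon^{-17}$ cut points, so an eigenvalue lies within $2\epsilon^{27}$ of one of them with probability at most $8\pi\epsilon^4$. The sum is less than $\epsilon/2$. Rounding the $\rho_i$ down to multiples of $\epsilon^{27}$ moves each eigenvalue by less than $\epsilon^{27}$.
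\end{proof}

\begin{lemma}\label{lem:proj}
Assume the conclusion of Lemma~\ref{lem:gaps}, and let the ends of $I$ be cut points. Then Step 4 of Algorithm~\ref{alg:outer} reduces to $O(L^3)$ calls of Algorithm~\ref{alg:block} with $\ell=O(L)$. In these calls, a product with $M$ costs four MVs.
\end{lemma}

\begin{proof}
For $I=[c,c']$ we have $2P_I=\sign(S-c)-\sign(S-c')$, where scalars stand for multiples of the identity. For $x\ne0$ and $0<\theta\le1$, Poisson summation gives
\[
\frac{2\theta}\pi\sum_{j\in\Z}\frac{e^{j\theta}x}{x^2+e^{2j\theta}}
=\sign(x)\,\frac\theta\pi\sum_{j\in\Z}\sech(j\theta-\ln|x|)
=\sign(x)+O(e^{-\pi^2/\theta}).
\]
If $\epsilon^{27}\le|x|\le2$, the terms with $|j|>k$ contribute $O(\epsilon^{-27}e^{-k\theta})$. Any accuracy $2^{-O(L)}$ is therefore reached with $1/\theta=O(L)$ and $k\theta=O(L)$, and so with $O(L^2)$ terms. It is preserved when the weights and the numbers $z_j=e^{2j\theta}$ are rounded to $O(L)$ bits.

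It remains to apply the inverses of $(S-c)^2+z_j$ and $(S-c')^2+z_j$ to $\Omega$, with error $2^{-O(L)}$. After scaling by a power of two, these are integer matrices satisfying \eqref{eq:ell} with $\ell=O(L)$. We split $\Omega$ into $O(L)$ groups of at most $p$ columns and apply Theorem~\ref{thm:block} to each.
\end{proof}

\subsection{Accuracy and cost of the solver}

The BL-FEAST SVDsolver is Algorithm~\ref{alg:outer} with Step 4 implemented as in Lemma~\ref{lem:proj}, where we also require $2^{-\ell}\le\zeta$.

\begin{theorem}\label{thm:main}
Let $A$, $a$, $b$ and $\epsilon=2^{-L}$ be as in Section~\ref{sec:pre}, and let $1\le p\le\sqrt n$. Put $\Xi=1+n_{sv}/p$. With probability at least $1-\epsilon$, the BL-FEAST SVDsolver returns an $\epsilon$-accurate partial SVD on $[a,b]$ and uses
\begin{itemize}
\item $\Ot(\Xi\,n/p)$ rounds of $p$ exact MVs,
\item $\Ot(\Xi\,(mn+np^{2+\eta}))$ other bit operations,
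\item $\Ot(mp)$ bits of working storage.
\end{itemize}
In particular, if $n_{sv}=O(p)$, it uses $\Ot(n)$ MVs in $\Ot(n/p)$ rounds.
\end{theorem}

\begin{proof}
Assume the conclusion of Lemma~\ref{lem:gaps}, and assume for now that all other random choices succeed.

\emph{Counting.} Let $I$ contain $k_I$ eigenvalues of $S$. Apply Lemma~\ref{lem:known}(b) to $\min(k_I,p+1)$ of their eigenvectors. If $k_I>p$, then $Y$ has at least $p+1$ singular values not smaller than $\frac12-\zeta$. If $k_I\le p$, it has $k_I$ such singular values, and the others are at most $\zeta$. Thus $I$ is bisected exactly when $k_I>p$.

An interval of depth $17L$ has length at most $\epsilon^{17}$ and contains at most one eigenvalue, so it is not bisected. We show below that $I_0$ contains at most $n_{sv}$ eigenvalues. Hence at most $n_{sv}/p$ intervals are bisected at each depth, and $O(L\Xi)$ intervals are visited. They involve $O(L^4\Xi)$ random events, each of which fails with probability at most $\zeta$. For large $C$ the total is at most $\epsilon/2$.

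\emph{Ritz pairs.} We solve the small symmetric eigenproblems to backward error $\zeta$, for instance by the classical Jacobi method with $O(L)$ bits. Let $(\Theta,O)$ be the eigenpairs kept in Step 5, and put $Q=YO\Theta^{-1/2}$. This matrix has $k_I$ columns and satisfies $\|Q^TQ-I\|=O(\zeta)$ and $\|Q-P_IQ\|=O(\zeta)$. It is therefore within $O(\zeta)$ of an orthonormal basis of the range of $P_I$.

By the Weyl and Davis--Kahan theorems, the Ritz pairs are within $O(\zeta\epsilon^{-16})$ of the eigenpairs of $S$ in $I$, up to signs. Each eigenpair in $I_0$ is found once, and different intervals need no mutual orthogonalization.

\emph{Triplets.} Let $(\Sigma^2,V)$ be the exact eigenpairs of $S$ in $I_0$, and put $U=AV\Sigma^{-1}$. We have $\|S-A^TA\|\le\epsilon^5$, and $a\ge\epsilon$ gives $\|\Sigma^{-2}\|\le2\epsilon^{-2}$. By Weyl's theorem, the entries of $\Sigma$ agree within $\epsilon^{5/2}$ with consecutive singular values of $A$. These include all singular values in $[a,b]$, and their squares lie in
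\[
[a^2-\epsilon^2,b^2+\epsilon^2]\subset[(a-\epsilon)^2,(b+\epsilon)^2].
\]
In particular there are at most $n_{sv}$ of them. Moreover $AV=U\Sigma$, and
\[
\|A^TU-V\Sigma\|\le\sqrt2\,\epsilon^4,\qquad
\|U^TU-I\|\le2\epsilon^3,\qquad
\|(I-VV^T)V_{[a,b]}\|\le2\epsilon^3 .
\]
The last bound is the Davis--Kahan theorem with separation $\epsilon^2/2$. For large $C$, the computed matrices are within $\epsilon^3$ of $(\Sigma,U,V)$, so (i)--(iii) hold.

\emph{Cost.} Each interval requires $O(L^3)$ calls of Algorithm~\ref{alg:block}, $\Ot(1)$ further rounds, and $\Ot(np^2)$ bit operations for Steps 5 and 6. Handling the vectors of length $m$ costs $\Ot(mp)$ per round. Theorem~\ref{thm:block} gives the stated bounds.
\end{proof}

\begin{corollary}\label{cor:sparse}
Let $A$, $a$, $b$ and $\epsilon$ be as in Section~\ref{sec:pre}, with $A$ given as a sparse matrix. With probability at least $1-\epsilon$, an $\epsilon$-accurate partial SVD on $[a,b]$ can be computed in
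\[
\Ot\bigl((n+n_{sv}n^{1/2+\eta})(\nnz(A)+m)\bigr)
\]
bit operations. This is $\Ot(n(\nnz(A)+m))$ when $n_{sv}\le n^{1/2-\eta}$.
\end{corollary}

\begin{proof}
An MV costs $\Ot(\nnz(A)+m)$ bit operations. Take $p=\lfloor n^{1/2-\eta}\rfloor$ in Theorem~\ref{thm:main}, so that $p^{2+\eta}\le n$.
\end{proof}

\begin{remark}
The usual FEAST requirement $p\ge n_{sv}$ is absent. For a square matrix with $O(n)$ nonzeros, all triplets with $\sigma\ge\epsilon$ are obtained in $\Ot(n^3/p)$ bit operations and $\Ot(np)$ bits of working storage, for every $p\le n^{1/2-\eta}$.
\end{remark}

\section{A lower bound on the number of products}\label{sec:lower}

Lower bounds for real matrices do not apply directly to our model. A single exact product with a vector of very long integers reveals all of a fixed-point matrix. We show that short vectors give only a limited advantage.

We need three known facts. Let $S_0=XX^T$, where $X$ is an $n\times n$ matrix with independent $N(0,1/n)$ entries, and let $n$ be large.
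\begin{enumerate}
\item[(F1)] There is an absolute constant $c_0>0$ such that every algorithm making at most $n/2$ adaptive products with $S_0$ misestimates $\lambda_{\min}(S_0)$ by at least $1/(4n^2)$ with probability at least $c_0$ \cite{bhsw}.
\item[(F2)] For absolute constants $c_1,c_2,c_3>0$, the $j$th smallest singular value of $X$, $j\le n/2$, lies in $[c_1j/n,c_2j/n]$ with probability $1-O(e^{-c_3j^2})$ \cite{szarek}.
\item[(F3)] Let $\mathcal K$ be a lattice of rank at most $n^2$ that contains a full set of independent vectors of norm at most $4n^2$. Then $\sum_{y\in\mathcal K}\exp(-\pi\|y-y_0\|^2/n^6)$ is independent of $y_0\in\operatorname{span}\mathcal K$, up to a factor $1\pm2^{-n}$. A point drawn from $\Z^{n^2}$ with these weights lies within $n^4$ of $y_0$ with probability $1-o(1)$ \cite{mr}.
\end{enumerate}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ such that the following holds for all large $n$, with $m=n$ and $L=\lceil8\log_2n\rceil$. Suppose that a randomized algorithm accesses $A$ only through at most $Q$ exact products of $A$ or $A^T$ with integer vectors of norm at most $2^w$. Suppose also that, on every input with $n_{sv}\le C_0$, it returns an $\epsilon$-accurate partial SVD with probability at least $1-1/n$. Then
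\[
Q>\frac n{2(w+1)} .
\]
\end{theorem}

\begin{proof}
Assume that $Q(w+1)\le n/2$. We derive a contradiction to (F1).

\emph{The input.} By (F2) and the standard bound on $\|X\|$, there are constants $C_1,C_0$ such that the following holds with probability at least $1-c_0/2$. We have $\|S_0\|\le5$ and $\lambda_{\min}(S_0)\le C_1/n^2$, and at most $C_0$ eigenvalues of $S_0$ are smaller than $3C_1/n^2$.

Put $Z_0=2^L(I+S_0)/8$. Draw $Z\in\Z^{n\times n}$ with weights $\exp(-\pi\|Z-Z_0\|_F^2/n^6)$, and let $A=2^{-L}Z$. By (F3), $\|A-(I+S_0)/8\|\le n^{-4}$ with probability $1-o(1)$. Take $a=1/16$, and let $b$ be a multiple of $\epsilon$ nearest to $(1+2C_1/n^2)/8$.

On these events the input is admissible, $n_{sv}\le C_0$, and $\sigma_{\min}(A)\in[a,b]$. Hence $8\min_i\hat\sigma_i-1$ estimates $\lambda_{\min}(S_0)$ within $O(n^{-4})$, with probability at least $1-c_0/2-o(1)$. It remains to simulate the algorithm with at most $n/2$ products with $S_0$.

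\emph{A shrinking lattice.} We maintain a lattice $\Lambda\subset\Z^n$, initially $\Z^n$. For a query $x$, replace $\Lambda$ by $\Lambda\cap x^\perp$. Then, as long as $\Lambda^*$ contains a nonzero $y$ with $\|y\|<\frac12$, replace $\Lambda$ by $\Lambda\cap y^\perp$.

For a primitive $y\in\Lambda^*$ one has $\det(\Lambda\cap y^\perp)=\|y\|\det\Lambda$. The projection of $x$ onto the span of $\Lambda$ lies in $\Lambda^*$. Hence the first kind of replacement multiplies the determinant by at most $2^w$, and the second at least halves it. The determinant of a sublattice of $\Z^n$ is at least one. Over the whole run the rank therefore falls by at most $Q+Qw\le n/2$. After each query is processed, Lemma~\ref{lem:known}(c) gives a full set of independent vectors in $\Lambda$ of norm at most $2n$.

\emph{The simulation.} Let $\Pi$ be the orthogonal projector onto the span of $\Lambda$, and put
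\[
\mathcal K=\{Y\in\Z^{n\times n}:Y=\Pi Y\Pi\}.
\]
Outer products of the short vectors of $\Lambda$ show that (F3) applies to $\mathcal K$. The class of $Z$ modulo $\mathcal K$ determines $Zx$ and $Z^Tx$ for all queries so far. By (F3), the total weight of this class is proportional, up to a factor $1\pm2^{-n}$, to
\begin{equation}\label{eq:weight}
\exp\bigl(-\pi\|(Z-Z_0)-\Pi(Z-Z_0)\Pi\|_F^2/n^6\bigr).
\end{equation}

Since $S_0$ is symmetric, \eqref{eq:weight} depends on $S_0$ only through $S_0(I-\Pi)$. The ranges of $I-\Pi$ are nested, so at most $n/2$ products with $S_0$ determine all these matrices. At each query we refine the current class to a class modulo the new $\mathcal K$, with probabilities proportional to \eqref{eq:weight}, and answer accordingly. For every $S_0$, the resulting transcript is within $O(Q2^{-n})$ in total variation of the true one. This contradicts (F1).
\end{proof}

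With $w=\Ot(1)$, every such algorithm needs $n/(pL^{O(1)})$ rounds of $p$ MVs on some input with $n_{sv}\le C_0$. The numbers of MVs and rounds in Theorem~\ref{thm:main} are thus worst-case optimal, up to powers of $L$, for $n_{sv}=O(p)$. The hard matrices are dense, and Theorem~\ref{thm:lower} is not a lower bound on the running time for explicitly given sparse matrices.

\section{Conclusions}\label{sec:end}

When products with short integer vectors are exact, the distribution of the singular values need not govern the cost of a FEAST SVDsolver. For $p\le\sqrt n$, the triplets in an interval containing $O(p)$ singular values can be computed in $\Ot(n/p)$ rounds of $p$ products, with storage proportional to one block up to logarithmic factors. This number of rounds is nearly optimal in the worst case. For a sparse matrix, $n^{1/2-\eta}$ triplets are obtained within the best known time bound for one linear system, again up to logarithmic factors.

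The restriction $p\le\sqrt n$ enters through \eqref{eq:t}, where the loss of $\Ot(p)$ bits in the lattice reduction overtakes the $\Ot(n/p)$ bits of the denominator. We do not know whether the same bounds on rounds and storage can be attained in polynomial time for larger blocks.

\end{document}
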